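# MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS: A CAPPED-PENALTY REGULARIZATION WITH STRONGER CONVERGENCE PROPERTIES AT ISOLATED CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel, Kanzow, and Schwartz proved that limits of KKT points of their relaxation of a mathematical program with vanishing constraints (MPVC) are M-stationary under MPVC-CPLD. Such limits may admit feasible descent directions even under MPVC-LICQ. We add a small capped penalty to their relaxation, keeping the subproblems continuously differentiable. With or without the penalty, limits of KKT points are M-stationary under an error bound condition that is strictly weaker than MPVC-CPLD. Suppose in addition that the data are real-analytic or semialgebraic, that the parameters are positive and tend to zero at suitably separated rates, and that the limit is an isolated critical point. Then the limit satisfies a strictly stronger optimality condition, which is S-stationarity under MPVC-LICQ. No convexity, second-order condition, or asymptotic nondegeneracy is assumed. Conversely, for almost all choices of certain weights, a strict local minimizer satisfying the error bound condition is a limit of KKT points.

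**Key Words:** Mathematical programs with vanishing constraints, Regularization method, Strong stationarity, Error bound, Łojasiewicz inequality.

## 1 Introduction

This paper deals with the *mathematical program with vanishing constraints* (MPVC)

$$\begin{array}{lll} \min & f(x) \\ \text{s.t.} & g_i(x) \le 0 & \forall i = 1,\dots,m, \\ & h_i(x) = 0 & \forall i = 1,\dots,p, \\ & H_i(x) \ge 0,\quad G_i(x)H_i(x) \le 0 & \forall i = 1,\dots,l, \end{array} \tag{1}$$

whose data are continuously differentiable functions on $\mathbb R^n$. This class was introduced by Achtziger and Kanzow [1] as a model for problems in structural optimization.

Hoheisel, Kanzow, and Schwartz [13], adapting [15], replace the product constraint by a smooth description of the condition "$G_i(x)\le 0$ or $H_i(x)\le t$". Their main result [13, Theorem 4.1] says that a limit of KKT points of the relaxed problems, as $t\downarrow0$, is M-stationary if it satisfies MPVC-CPLD. To obtain S-stationarity they impose a nondegeneracy condition on the iterates, which the method does not control.

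Later work has weakened the constraint qualification while keeping M-stationarity as the conclusion. Dussault, Haddou, and Migot [8] use MPVC-CRSC for a larger family of relaxations. For complementarity constraints, conditions of cone-continuity type are used in [18, 2]. Four MPVC schemes are compared in [14]. The recent disjunctive regularization of Lämmel and Shikhman [17], also for complementarity constraints, still needs nonvanishing bi-active multipliers or a condition on the iterates to reach S-stationary points. Stronger stationarity is available from methods of a different kind that work explicitly with the branches of the feasible set, such as the SQP method of Benko and Gfrerer [4].

We improve [13, Theorem 4.1] in three respects.

1. **A stronger conclusion.** This is the main result, Theorem 4.4. We add a penalty of slope $\sigma$ that acts only where $(G_i,H_i)$ is within a distance of order $r$ from the origin. Suppose that the data are real-analytic or semialgebraic, and that the limit is an isolated critical point satisfying an error bound condition, MPVC-EB. Then the limit is what we call *$M^+$-stationary*. This is strictly stronger than M-stationarity, and it equals S-stationarity under a partial form of MPVC-LICQ. The choice $t_k=2^{-k}$, $r_k=2^{-\sqrt k}$, $\sigma_k=1/k$ works for all such problems. Theorem 4.5 treats arbitrary $C^1$ data under MPVC-CRCQ, with problem-dependent rates.

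2. **A weaker assumption.** MPVC-EB is strictly weaker than MPVC-CPLD and does not imply cone continuity. It alone gives M-stationarity, also for the unmodified method of [13] (Theorem 4.1).

3. **Existence of the KKT points.** In [13] this is proved under MPVC-LICQ, and it can fail under MPVC-CPLD. We obtain it under MPVC-EB, for almost all choices of certain weights (Theorem 4.9).

Capped penalties come from sparse optimization [22]. There it is known that suitable stationary points have no small nonzero components [5], and this property motivated our construction.

Section 2 collects the background and defines $M^+$-stationarity and MPVC-EB. Section 3 describes the regularized problems and their multipliers. The convergence and existence theorems are proved in Section 4, and Section 5 discusses their limitations.

Concerning notation, $\|\cdot\|$ is the Euclidean norm, and $\nabla c(x)$ is the matrix whose columns are the gradients of the components of a map $c$. We put

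$$c:=(g,h,G,-H),\qquad F_i:=(G_i,H_i),\qquad \pi=(\lambda,\mu,\eta^G,\eta^H),\qquad \nabla L(x,\pi):=\nabla f(x)+\nabla c(x)\pi .$$

## 2 Preliminaries

### 2.1 Error Bounds and Definable Functions

Consider a finite system of $C^1$ inequalities $a_j(x)\le0$ with solution set $C$, where an equation counts as two inequalities. The system has an *error bound* at $x^*\in C$ if

$$\operatorname{dist}(x,C)\le\kappa\max\{0,\max_j a_j(x)\}\qquad\forall x\in V \tag{2}$$

for some $\kappa>0$ and some open neighbourhood $V$ of $x^*$. Affine systems have this property by Hoffman's lemma [11]. So do systems satisfying the standard constant positive-linear dependence condition (CPLD), because CPLD implies quasinormality [3] and quasinormality implies an error bound [21].

Let $N_C(x)$ denote the limiting normal cone [19]. It contains all nonnegative combinations of active gradients. The following converse is well known.

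**Lemma 2.1** *Assume (2), and let $x\in C\cap V$ and $w\in N_C(x)$. Then $w=\sum_{j:\,a_j(x)=0}\lambda_j\nabla a_j(x)$ with $\lambda\ge0$ and $\|\lambda\|_1\le\kappa\|w\|$.*

**Proof.** First let $w$ be a regular normal with $\|w\|=1$. Given $d$ and $s>0$, let $z_s$ be a projection of $x+sd$ onto $C$. Then $\|z_s-x\|\le2s\|d\|$, so $s\,w^Td\le\operatorname{dist}(x+sd,C)+o(s)$. By (2),

$$w^Td\le\kappa\max\{0,\ \nabla a_j(x)^Td\ \ (a_j(x)=0)\}.$$

By separation, $w/\kappa$ lies in the convex hull of $0$ and the active gradients. The general case follows by taking limits. $\square$

We call the data of (1) *tame* at $x^*$ if the restrictions of $f$ and $c$ to some ball around $x^*$ are definable in one polynomially bounded o-minimal structure on the real field. This covers data that are real-analytic near $x^*$ and semialgebraic data. Gradients and images of definable maps are definable. We use the following facts from [7, Section 4].

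- **(D1)** If the image of a definable map into $\mathbb R^2$ has an interior point, then the map has a $C^1$ right inverse on some open rectangle. (This combines definable choice and cell decomposition.)
- **(D2)** A definable subset of $\mathbb R^2$ with empty interior meets all but finitely many vertical lines in a finite set.
- **(D3)** A positive definable function $e$ on $(0,\sigma_0)$ satisfies $e(\sigma)\ge\sigma^\nu$ for some $\nu\ge1$ and all small $\sigma$.
- **(D4)** If $R\ge0$ is continuous and definable on a compact set and has a nonempty zero set $Z$, then $\operatorname{dist}(\cdot,Z)\le CR^\theta$ for some $C>0$ and $\theta\in(0,1]$ (Łojasiewicz inequality).

### 2.2 Stationary Points for MPVCs

For a feasible point $x^*$ of (1), put $I_g:=\{i\mid g_i(x^*)=0\}$, $I_+:=\{i\mid H_i(x^*)>0\}$ and $I_0:=\{i\mid H_i(x^*)=0\}$. The last two sets split into $I_{+0},I_{+-}$ and $I_{0+},I_{00},I_{0-}$, where the second subscript is the sign of $G_i(x^*)$. Index sets always refer to the point called $x^*$.

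Let $\Lambda(x^*)$ be the polyhedron of all $\pi$ with $\nabla L(x^*,\pi)=0$ and

$$\begin{array}{ll}\lambda_i\ge0\ \ (i\in I_g), & \lambda_i=0\ \ (i\notin I_g),\\ \eta_i^H\ge0\ \ (i\in I_{0-}), & \eta^H_i=0\ \ (i\in I_+),\\ \eta^G_i\ge0\ \ (i\in I_{+0}), & \eta_i^G=0\ \ (i\in I_{+-}\cup I_{0-}\cup I_{0+}).\end{array}\tag{3}$$

These conditions place no restriction on the bi-active set $I_{00}$.

**Definition 2.2** *A feasible point $x^*$ is called*

*(a)* critical *if $\Lambda(x^*)\neq\emptyset$, and an* isolated critical point *if, in addition, some neighbourhood of $x^*$ contains no other critical point;*

*(b)* M-stationary *if there is a $\pi\in\Lambda(x^*)$ with $\eta_i^G\ge0$ and $\eta_i^G\eta_i^H=0$ for all $i\in I_{00}$ (an* M-multiplier*);*

*(c)* $M^+$-stationary *if there are an M-multiplier $\pi$ and a $\hat\pi\in\Lambda(x^*)$ such that, for all $i\in I_{00}$,*

$$\eta_i^G>0\ \text{ or }\ \eta_i^H<0\quad\Longrightarrow\quad\hat\eta_i^G>0\ \text{ and }\ \hat\eta_i^H<0;$$

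*(d)* S-stationary *if there is a $\pi\in\Lambda(x^*)$ with $\eta_i^G=0$ and $\eta_i^H\ge0$ for all $i\in I_{00}$.*

Notions (b) and (d) are the usual ones [12, 1]. Condition (c) allows an M-multiplier to violate the sign conditions of (d) at an index only if its zero component at that index can be moved within $\Lambda(x^*)$. Clearly

$$\text{S-stationary}\Longrightarrow M^+\text{-stationary}\Longrightarrow\text{M-stationary}\Longrightarrow\text{critical}.$$

Examples 4.6(b) and 3.1 show that the first two implications are strict. Other concepts between M- and S-stationarity were introduced by Gfrerer [9] and Harder [10]. In particular, Gfrerer's strong M-stationarity also reduces to S-stationarity under a linear independence condition.

If $c$ is affine and $f$ is strictly convex, then there are only finitely many critical points. Indeed, each of them minimizes $f$ on the affine set defined by the components of $c$ that vanish at that point.

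### 2.3 MPVC-tailored Constraint Qualifications

Consider the family of gradients

$$\nabla g_i\ (i\in I_g),\quad -\nabla H_i\ (i\in I_{0-}),\quad \nabla G_i\ (i\in I_{+0}\cup I_{00}),\quad \nabla h_i\ (i=1,\dots,p),\quad\nabla H_i\ (i\in I_{0+}\cup I_{00}).\tag{4}$$

We use the following known conditions.

- *MPVC-LICQ:* the family (4) is linearly independent at $x^*$.
- *MPVC-CRCQ:* every subfamily has constant rank near $x^*$.
- *MPVC-CPLD:* if a subfamily has a nontrivial vanishing combination at $x^*$ with nonnegative coefficients in the first three groups, then it remains linearly dependent near $x^*$.
- *Partial MPVC-LICQ* (cf. [20]): in every vanishing linear combination of (4) at $x^*$, the coefficients of $\nabla G_i$ and $\nabla H_i$ are zero for $i\in I_{00}$.

Under partial MPVC-LICQ, all elements of $\Lambda(x^*)$ have the same bi-active components. In Definition 2.2(c) we then have $\hat\eta_i^G\hat\eta_i^H=0$, so the premise of the implication never holds. Hence

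$$M^+\text{-stationarity and partial MPVC-LICQ}\quad\Longrightarrow\quad\text{S-stationarity}.\tag{5}$$

For $I\subseteq I_{00}$, put $J(I):=I_{0+}\cup(I_{00}\setminus I)$ and

$$\begin{aligned}C_I&:=\{x\mid g_i(x)\le0\ (i\in I_g),\ h(x)=0,\ H_i(x)\ge0\ (i\in I_0),\ G_i(x)\le0\ (i\in I_{+0}\cup I)\},\\ X_I&:=\{x\in C_I\mid H_i(x)\le0\ (i\in J(I))\}.\end{aligned}$$

**Definition 2.3** *A feasible point $x^*$ satisfies* MPVC-EB *if, for every $I\subseteq I_{00}$, the systems defining $C_I$ and $X_I$ have an error bound at $x^*$.*

Under MPVC-CPLD, both systems satisfy standard CPLD when the constraints on $H_i$, $i\in J(I)$, in $X_I$ are written as equations. Therefore

$$\text{MPVC-LICQ}\Longrightarrow\text{MPVC-CRCQ}\Longrightarrow\text{MPVC-CPLD}\Longrightarrow\text{MPVC-EB}.$$

Finally, let $\mathcal N$ be the closed cone of all $\pi$ that satisfy (3) and $\eta_i^G\ge0$, $\eta^G_i\eta^H_i=0$ for $i\in I_{00}$. The MPVC version of the *cone-continuity property* [18, 2] reads

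$$\limsup_{x\to x^*}\nabla c(x)\mathcal N\subseteq\nabla c(x^*)\mathcal N.\tag{6}$$

**Example 2.4** Let $g(x)=x_1x_2$, $h(x)=x_2$, $G(x)=x_3$, $H(x)=x_4$ and $x^*=0$. Each system in Definition 2.3 consists of affine constraints and the redundant inequality $g\le0$, so MPVC-EB holds. MPVC-CPLD fails because $\nabla g$ vanishes at $0$ but not on a neighbourhood. Condition (6) also fails, because $k\nabla g(0,1/k,0,0)=(1,0,0,0)^T$ is not in the range of $\nabla c(0)$. $\Diamond$

## 3 New Regularization Approach

We use the $C^1$ function of Kanzow and Schwartz [15],

$$\varphi(a,b):=\begin{cases}ab,& a+b\ge0,\\ -\tfrac12(a^2+b^2),& a+b<0.\end{cases}$$

It has the same sign as $\min\{a,b\}$, and $\nabla\varphi(a,b)=(b,a)^T$ whenever $\varphi(a,b)=0$. The method of [13] replaces $G_iH_i\le0$ by $\varphi(G_i,H_i-t)\le0$. The next example shows that this method has to be changed if its limits are to be better than M-stationary.

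**Example 3.1** Let $f(x)=(x_1-x_2)^2+(x_2-1)^2$, $G(x)=x_1$ and $H(x)=x_2$. MPVC-LICQ holds everywhere. The critical points are the global minimizer $(0,\frac12)$ and the origin. For $0<t<1$, the point $(t,t)$ is a KKT point and a strict local minimizer of the relaxed problem of [13]. Its limit, the origin, has the unique multiplier $(\eta^G,\eta^H)=(0,-2)$. Thus the origin is M-stationary but not $M^+$-stationary, and $(0,1)$ is a feasible descent direction there. $\Diamond$

Fix weights $\alpha,\beta\in[1,2]^l$. They are arbitrary except in Theorem 4.9. For $t,r>0$ and $\sigma\ge0$, define

$$q_i(x):=\sqrt{(G_i(x)+t)^2+H_i(x)^2+t^2}$$

and consider the following problem NLP$(t,r,\sigma)$ in the variables $(x,y)\in\mathbb R^n\times\mathbb R^l$:

$$\begin{array}{lll}\min & f(x)+\sigma\sum_{i=1}^l y_i\\ \text{s.t.} & g(x)\le0,\quad h(x)=0,\quad H(x)\ge0,\\ &\varphi(G_i(x),\,H_i(x)-\alpha_it)\le0&\forall i=1,\dots,l,\\ &\varphi(q_i(x)-y_i,\ \beta_ir-y_i)\le0&\forall i=1,\dots,l.\end{array}\tag{7}$$

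Let $X(t)$ be the set defined by the constraints that do not involve $y$. It contains the feasible set of (1), and limits of points in $X(t_k)$ with $t_k\to0$ are feasible for (1). The last constraint of (7) says that $y_i\ge\min\{q_i(x),\beta_ir\}$. So (7) is a $C^1$ formulation of minimizing $f+\sigma\sum_i\min\{q_i,\beta_ir\}$ over $X(t)$. For $\sigma=0$ and $\alpha_i=1$ we recover the method of [13].

Suppressing the parameters in the notation, put

$$A(x):=\{i\mid q_i(x)<\beta_ir\},\qquad u_i(x):=\frac{(G_i(x)+t,\ H_i(x))}{q_i(x)},\qquad u(x):=(u_i(x))_{i\in A(x)}.$$

Then $\nabla q_i=\nabla F_i\,u_i$ and $\|u_i\|\le1$. The vectors $(G_i+t,H_i,t)$ and $(G_i,H_i,0)$ are at distance $\sqrt2\,t$, so

$$\big|\,q_i-\|F_i\|\,\big|\le2t,\qquad 0\le\|F_i\|-u_i^TF_i\le3t.\tag{8}$$

For a family $u=(u_i^G,u_i^H)_{i\in A}$, let $\pi\oplus u$ be obtained from $\pi$ by replacing $(\eta_i^G,\eta_i^H)$ with $(\eta_i^G+u_i^G,\ \eta_i^H-u_i^H)$ for $i\in A$. Thus

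$$\nabla L(x,\pi\oplus u)=\nabla L(x,\pi)+\sum_{i\in A}\nabla F_i(x)u_i .$$

We call $\pi$ *admissible* at $x\in X(t)$ if $\lambda\ge0$, $\lambda^Tg(x)=0$, $\eta^G\ge0$, and

$$\begin{array}{lcl}\eta_i^G>0&\Longrightarrow&G_i(x)=0,\ H_i(x)>\alpha_it,\\ \eta_i^H<0&\Longrightarrow&G_i(x)>0,\ H_i(x)=\alpha_it,\\ \eta_i^H>0&\Longrightarrow&H_i(x)=0.\end{array}\tag{9}$$

A *KKT point with gradient error $\varepsilon$* satisfies the KKT conditions of (7), except that the $x$-gradient of the Lagrangian need only have norm at most $\varepsilon$.

**Lemma 3.2** *A feasible point $(x,y)$ of (7) is a KKT point with gradient error $\varepsilon$ if and only if both of the following hold:*

*(a) $\|\nabla L(x,\pi\oplus\sigma u(x))\|\le\varepsilon$ for some admissible $\pi$.*

*(b) If $\sigma>0$, then $y_i=\min\{q_i(x),\beta_ir\}$ and $q_i(x)\ne\beta_ir$ for all $i$.*

**Proof.** Let $\nu_i,\zeta_i,\xi_i\ge0$ be multipliers for $H_i\ge0$ and for the two $\varphi$-constraints, each vanishing if its constraint is inactive. The first two contribute $\eta_i^G\nabla G_i-\eta_i^H\nabla H_i$ to the $x$-gradient, where

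$$\eta_i^G=\zeta_i(H_i-\alpha_it),\qquad \eta_i^H=\nu_i-\zeta_iG_i .$$

The pairs arising in this way are exactly those with $\eta_i^G\ge0$ that satisfy (9).

The third multiplier contributes $\xi_i(\beta_ir-y_i)\nabla q_i$. The equation for $y_i$ is

$$\sigma=\xi_i(\beta_ir-y_i)+\xi_i(q_i-y_i).$$

Both terms on the right are nonnegative, and at most one is positive. For $\sigma=0$, the equation is solved by $\xi_i=0$, and every solution gives a zero contribution. For $\sigma>0$, it is solvable exactly under (b). The contribution is then $\sigma\nabla q_i$ if $i\in A(x)$ and zero otherwise. $\square$

Given a feasible point $x^*$ of (1), choose a bounded open neighbourhood $U$ and $T>0$ such that, on $U$, every $g_i$ and $G_i$ that is nonzero at $x^*$ keeps its sign, and $H_i>2T$ for $i\in I_+$. By (9),

$$\pi\text{ admissible at }x\in U\cap X(t),\quad t\le T\quad\Longrightarrow\quad\pi\in\mathcal N.\tag{10}$$

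**Lemma 3.3** *Let MPVC-EB hold at $x^*$. After shrinking $U$ and $T$, there is an $M_0$ such that the following holds for all weights $\alpha$, all $t\in(0,T]$ and all $x\in U\cap X(t)$. If $\pi$ is admissible at $x$ and $v:=\nabla c(x)\pi$, then*

*(a) $\sum_i\max\{-\eta_i^H,0\}\le M_0\|v\|$;*

*(b) $v=\nabla c(x)\pi'$ for some admissible $\pi'$ with $\|\pi'\|\le M_0\|v\|$.*

**Proof.** Let $\kappa$ be a common error bound constant on $U$ for all systems in Definition 2.3, and let $K$ bound all $\|\nabla H_i\|$ on $U$. Put

$$I:=\{i\in I_{00}\mid H_i(x)>\alpha_it\},\qquad\delta_i:=\max\{-\eta_i^H,0\}.\tag{11}$$

Then $x\in C_I$, $0\le H_i(x)\le2t$ for $i\in J(I)$, and $\delta_i=0$ for $i\notin J(I)$. The admissible vectors with $\eta^H\ge0$ are exactly the multiplier vectors for the constraints of $C_I$ that are active at $x$. Hence

$$w:=v-\sum_i\delta_i\nabla H_i(x)\in N_{C_I}(x).$$

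By Lemma 2.1, $w=\nabla c(x)\bar\pi$ for an admissible $\bar\pi$ with $\bar\eta^H\ge0$ and

$$\|\bar\pi\|_1\le\kappa\|w\|\le\kappa(\|v\|+K\|\delta\|_1).\tag{12}$$

The error bound for $X_I$ gives a point $z\in X_I$ with $\|z-x\|\le2\kappa t$. Choose $\gamma>0$ with $2\kappa\gamma(1+\kappa K)\le\frac12$. If $U$ and $T$ are small enough, then

$$|c_j(z)-c_j(x)-\nabla c_j(x)^T(z-x)|\le\gamma\|z-x\|\qquad\forall j.$$

We have $\bar\pi^Tc(z)\le0=\bar\pi^Tc(x)$, and $H_i(z)-H_i(x)\le-t$ whenever $\delta_i>0$. Therefore

$$-2\kappa t\|v\|\le v^T(z-x)\le-t\|\delta\|_1+2\kappa t\gamma\,(\|\bar\pi\|_1+\|\delta\|_1).$$

Dividing by $t$ and inserting (12) gives $\|\delta\|_1\le4\kappa(1+\kappa\gamma)\|v\|$, which proves (a).

For (b), obtain $\pi'$ from $\bar\pi$ by replacing $\bar\eta^H$ with $\bar\eta^H-\delta$. The vectors $\bar\eta^H$ and $\delta$ have disjoint supports, so $\pi'$ is admissible. The bound follows from (a) and (12). $\square$

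## 4 Convergence Results

We begin with the statement that needs only the constraint qualification. The case $\sigma_k=\varepsilon_k=0$, $\alpha_i=1$ contains [13, Theorem 4.1].

**Theorem 4.1** *Let $t_k,r_k>0$ and $\sigma_k,\varepsilon_k\ge0$ tend to zero, and let $(x^k,y^k)$ be a KKT point of NLP$(t_k,r_k,\sigma_k)$ with gradient error $\varepsilon_k$. If $x^k\to x^*$ and MPVC-EB holds at $x^*$, then $x^*$ is M-stationary.*

**Proof.** Lemma 3.2 gives admissible vectors $\pi^k$ with $\nabla c(x^k)\pi^k\to-\nabla f(x^*)$. By Lemma 3.3(b), we may choose them so that, for large $k$,

$$\|\pi^k\|\le M:=M_0(\|\nabla f(x^*)\|+1).$$

By (10), every accumulation point of $\{\pi^k\}$ lies in $\mathcal N$. It is therefore an M-multiplier. $\square$

Since $\pi^k\in\mathcal N$ for large $k$ in any case, the conclusion also holds with (6) in place of MPVC-EB. So the penalty preserves the guarantees of the type given in [18].

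In the situation of Theorem 4.1, we keep $M$ and $\pi^k$ from its proof and put

$$A_k:=A(x^k),\qquad u^k:=u(x^k),\qquad\tilde\pi^k:=\pi^k\oplus\sigma_ku^k,\qquad P_A(x):=\sum_{i\in A}\|F_i(x)\|.$$

Then $\|\nabla L(x^k,\tilde\pi^k)\|\le\varepsilon_k$. By (8), $A_k\subseteq I_{00}$ for large $k$.

We also need a closed description of criticality. Let $\Gamma$ be the set of pairs $(w,\pi)$, with $w=(w^g,w^h,a,-b)$, such that $w^g\le0\le\lambda$, $\lambda^Tw^g=0$, $w^h=0$ and, for all $i$,

$$b_i\ge0,\quad a_ib_i\le0,\quad a_i\eta_i^G=b_i\eta_i^H=0,\quad b_i\eta_i^G\ge0,\quad\max\{a_i,\eta_i^H\}\ge0.$$

This is a finite union of closed polyhedra, and $\pi_jw_j=0$ on $\Gamma$ for every component $j$. A point $x$ is feasible with $\pi\in\Lambda(x)$ if and only if $(c(x),\pi)\in\Gamma$ and $\nabla L(x,\pi)=0$. Moreover,

$$\operatorname{dist}\big((c(x^k),\pi^k),\Gamma\big)\le2lt_k,\qquad\operatorname{dist}\big((c(x^k),\tilde\pi^k),\Gamma\big)\le2lt_k+P_{A_k}(x^k).\tag{13}$$

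For the first estimate, replace $H_i(x^k)$ by $0$ whenever $H_i(x^k)\le\alpha_it_k$, and use (9). For the second, also replace $F_i(x^k)$ by $0$ for $i\in A_k$.

The main theorem rests on two lemmas. The first explains how the penalty produces the second multiplier in Definition 2.2(c).

**Lemma 4.2** *In the situation of Theorem 4.1, suppose that $\sigma_k>0$, that $A_k=I_{00}$ for large $k$, and that $\operatorname{dist}(\tilde\pi^k,\Lambda(x^*))=o(\sigma_k)$. Then $x^*$ is $M^+$-stationary.*

**Proof.** Pass to a subsequence on which $\pi^k$ converges to an M-multiplier $\pi$. Then $\tilde\pi^k\to\pi$ as well. Let $i\in I_{00}$ and let $k$ be large.

If $\eta_i^G>0$, then (9) gives $G_i(x^k)=0$, $H_i(x^k)>t_k$ and $\eta_i^{H,k}=0$. Hence

$$\tilde\eta_i^{H,k}=-\sigma_k\frac{H_i(x^k)}{q_i(x^k)}\le-\frac{\sigma_k}{\sqrt3},\qquad\tilde\eta_i^{G,k}\to\eta_i^G>0.$$

If $\eta_i^H<0$, then (9) gives $G_i(x^k)>0$, $H_i(x^k)=\alpha_it_k\le2t_k$ and $\eta_i^{G,k}=0$. Hence

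$$\tilde\eta_i^{G,k}=\sigma_k\frac{G_i(x^k)+t_k}{q_i(x^k)}\ge\frac{\sigma_k}{\sqrt6},\qquad\tilde\eta_i^{H,k}\to\eta_i^H<0.$$

These strict signs survive a perturbation of size $o(\sigma_k)$. So we may take $\hat\pi$ to be the projection of $\tilde\pi^k$ onto $\Lambda(x^*)$ for one large $k$. $\square$

The difficulty is to show that $A_k=I_{00}$. A pair $F_i(x^k)$ inside the penalized region could have size comparable to $r_k$, and it could then hold another bi-active pair outside that region. The second lemma rules this out for the limiting system with $t=0$.

Let the data be tame at $x^*$, and let $B$ be a closed ball around $x^*$ on which the data and their gradients are definable. For $A\subseteq I_{00}$, consider the compact set

$$K_A:=\{(x,\pi,\sigma,u)\mid x\in B,\ \|\pi\|\le M,\ \sigma\in[0,1],\ u_i\in\mathbb R^2,\ \|u_i\|\le1\ (i\in A)\}.$$

On it, define the nonnegative continuous definable function

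$$R_A(x,\pi,\sigma,u):=\|\nabla L(x,\pi\oplus\sigma u)\|+\operatorname{dist}\big((c(x),\pi),\Gamma\big)+\sum_{i\in A}\big(\|F_i(x)\|-u_i^TF_i(x)\big),$$

and let $Z_A\subseteq K_A$ be its zero set.

**Lemma 4.3** *There are $\nu\ge1$ and $\sigma_0>0$ such that every $(x,\pi,\sigma,u)\in Z_A$ with $0<\sigma<\sigma_0$ satisfies $P_A(x)=0$ or $P_A(x)\ge\sigma^\nu$.*

**Proof.** We first show that the definable set

$$W:=\{(\sigma,P_A(x))\mid(x,\pi,\sigma,u)\in Z_A\}$$

has empty interior. The argument is a two-parameter variant of the usual proof of the definable Sard theorem, cf. [6].

Assume that $W$ has an interior point. By (D1), there are $C^1$ functions $x,\pi,u$ of $(\sigma,\rho)$ on an open rectangle such that $(x,\pi,\sigma,u)\in Z_A$ and $P_A(x)=\rho$. After shrinking the rectangle, each $F_i\circ x$ with $i\in A$ vanishes either identically or nowhere. In the second case, $R_A=0$ forces $u_i=F_i(x)/\|F_i(x)\|$. In both cases,

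$$u_i^T\,d(F_i\circ x)=d\|F_i\circ x\|.$$

Furthermore, $\pi_j\,c_j(x)\equiv0$ for every $j$. Near a point where $\pi_j\ne0$, the function $c_j\circ x$ therefore vanishes, so $\pi_j\,d(c_j\circ x)\equiv0$. Multiplying $\nabla L(x,\pi\oplus\sigma u)=0$ by $dx$ now gives

$$d(f\circ x)=-\sigma\,d\rho .$$

Thus $f\circ x$ does not depend on $\sigma$, while its derivative with respect to $\rho$ equals $-\sigma$. This is a contradiction.

By (D2), the fibres of $W$ over all small $\sigma>0$ are finite. For these $\sigma$, the definable function

$$e(\sigma):=\min\big(\{1\}\cup\{\rho>0\mid(\sigma,\rho)\in W\}\big)$$

is positive. The assertion follows from (D3). $\square$

We can now prove the main result.

**Theorem 4.4** *Let $x^*$ be an isolated critical point of (1) at which MPVC-EB holds and the data are tame. Then there are $N>1$ and $\theta>0$, depending only on the problem and on $x^*$, with the following property. Let $\sigma_k\downarrow0$ and*

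$$0<r_k\le\sigma_k^N,\qquad0<t_k\le r_k^N\qquad\text{for all large }k,\tag{14}$$

*and let $(x^k,y^k)$ be KKT points of NLP$(t_k,r_k,\sigma_k)$ with gradient error $\varepsilon_k\le t_k$ and $x^k\to x^*$. Then:*

*(a) $x^*$ is $M^+$-stationary.*

*(b) $x^*$ is S-stationary if partial MPVC-LICQ holds at $x^*$.*

*(c) $A_k=I_{00}$ for all large $k$.*

*(d) $\|x^k-x^*\|=O(t_k^\theta)$.*

*The sequences $t_k=2^{-k}$, $r_k=2^{-\sqrt k}$, $\sigma_k=1/k$ satisfy (14) for every $N$.*

**Proof.** Choose $B$ so small that $x^*$ is its only critical point. Let $\nu$ and $\sigma_0$ be constants from Lemma 4.3 that are valid for all $A\subseteq I_{00}$. Let $\theta\in(0,1]$ be an exponent from (D4) that is valid for all $R_A$ with $Z_A\ne\emptyset$. Fix $N>\max\{\nu,1/\theta\}$. Then (14) gives

$$t_k\le t_k^\theta=o(r_k),\qquad r_k=o(\sigma_k^\nu),\qquad r_k=o(\sigma_k).\tag{15}$$

*Step 1: passing to an exact solution.* If $\pi$ is an accumulation point of $\{\pi^k\}$, then $(x^*,\pi,0,0)\in Z_A$ for every $A\subseteq I_{00}$. So all these sets are nonempty. For large $k$, the point $z^k:=(x^k,\pi^k,\sigma_k,u^k)$ lies in $K_{A_k}$. By (8), (13) and $\varepsilon_k\le t_k$, we have $R_{A_k}(z^k)=O(t_k)$. Hence (D4) yields points

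$$\bar z^k=(\bar x^k,\bar\pi^k,\bar\sigma_k,\bar u^k)\in Z_{A_k}\qquad\text{with}\qquad\|\bar z^k-z^k\|=O(t_k^\theta).\tag{16}$$

In particular, $\bar\sigma_k/\sigma_k\to1$ by (15).

*Step 2: the penalized pairs vanish at $\bar x^k$.* For $i\in A_k$, estimate (8) gives $\|F_i(x^k)\|\le2r_k+2t_k$. The maps $F_i$ are Lipschitz on $B$, so (15) and (16) imply

$$P_{A_k}(\bar x^k)=O(r_k)=o(\bar\sigma_k^\nu).$$

By Lemma 4.3, $P_{A_k}(\bar x^k)=0$ for large $k$.

*Step 3: $\bar x^k=x^*$.* By Step 2, every $i\in A_k$ is bi-active at $\bar x^k$. The set $\Gamma$ does not restrict the multipliers of bi-active indices, so $(c(\bar x^k),\bar\pi^k\oplus\bar\sigma_k\bar u^k)\in\Gamma$. Together with $R_{A_k}(\bar z^k)=0$, this shows that $\bar x^k$ is feasible and

$$\bar\pi^k\oplus\bar\sigma_k\bar u^k\in\Lambda(\bar x^k).\tag{17}$$

Thus $\bar x^k\in B$ is critical, and hence $\bar x^k=x^*$.

*Step 4: conclusion.* Assertion (d) now follows from (16). For $i\in I_{00}$, (d) and (8) give $q_i(x^k)=O(t_k^\theta)=o(r_k)$, which proves (c). By (16) and (17),

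$$\operatorname{dist}(\tilde\pi^k,\Lambda(x^*))=O(t_k^\theta)=o(\sigma_k).$$

Lemma 4.2 gives (a), and (5) gives (b). $\square$

Under MPVC-CRCQ, tameness can be dropped if the rates may depend on the problem. For quadratic programs, the rates are explicit.

**Theorem 4.5** *Let $x^*$ be an isolated critical point at which MPVC-CRCQ holds. Then there is a nondecreasing function $\omega$, with $\omega(s)\ge s$ and $\omega(s)\to0$ as $s\downarrow0$, that has the following property. Let $t_k,r_k>0$ and $\sigma_k\downarrow0$ satisfy*

$$\omega(r_k)=o(\sigma_k),\qquad\omega(t_k/\sigma_k)=o(r_k),\tag{18}$$

*and let $(x^k,y^k)$ be KKT points of NLP$(t_k,r_k,\sigma_k)$ with gradient error $\varepsilon_k\le t_k$ and $x^k\to x^*$. Then (a)–(c) of Theorem 4.4 hold.*

*If $f$ is quadratic and $c$ is affine, one can take $\omega(s)=s$, and hence $r_k=\sigma_k^2$, $t_k=\sigma_k^4$.*

**Proof.** Let $B$ be a closed cube centred at $x^*$ that contains no other critical point. Put

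$$E(x,\pi):=\|\nabla L(x,\pi)\|+\operatorname{dist}\big((c(x),\pi),\Gamma\big).$$

For $x\in B$, the equation $E(x,\pi)=0$ implies $x=x^*$. By compactness, there are nondecreasing functions $\omega_0,\omega_1$, tending to zero at zero, such that

$$\|x-x^*\|\le\omega_0(E(x,\pi)),\qquad\|\nabla f(x)-\nabla f(x')\|+\|\nabla c(x)-\nabla c(x')\|\le\omega_1(\|x-x'\|)$$

for $x,x'\in B$ and $\|\pi\|_\infty\le M+1$. Passing to majorants, we may assume that both functions are concave and satisfy $\omega_j(s)\ge s$. In particular, $\omega_j(Cs)\le C\omega_j(s)$ for $C\ge1$. Put $\omega:=\omega_1\circ\omega_0$.

Let $\rho_k:=P_{A_k}(x^k)$. By (18), $t_k=o(r_k)$ and $r_k=o(\sigma_k)$, so $\rho_k=O(r_k)$ by (8). From (13) we obtain

$$\|x^k-x^*\|=O(\omega_0(\rho_k+t_k))=O(\omega_0(r_k)).\tag{19}$$

Consider any subsequence on which $A_k=A$ and the support $S$ of $\pi^k$ are constant, and on which $\pi^k\to\pi$. For $j\in S$, admissibility gives $|c_j(x^k)|\le2t_k$. The system

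$$c_j(x)=0\ \ (j\in S),\qquad F_i(x)=0\ \ (i\in A)$$

is satisfied at $x^*$, and its gradients belong to (4) up to sign. By MPVC-CRCQ it satisfies standard CPLD, so it has an error bound. Hence it has solutions $x^k+d^k$ with $\|d^k\|=O(\rho_k+t_k)$.

By (19), all gradients on the segment from $x^k$ to $x^k+d^k$ differ from their values at $x^*$ by $O(\omega(r_k))=o(\sigma_k)$. Write $e_k$ for any quantity of size $O(t_k)+o(\sigma_k)\|d^k\|$. The mean value theorem and (8) give

$$\nabla c_j(x^k)^Td^k=e_k\quad(j\in S),\qquad\sum_{i\in A}\big(\nabla F_i(x^k)u_i^k\big)^Td^k=-\rho_k+e_k .$$

Since $\nabla f(x^*)=-\sum_{j\in S}\pi_j\nabla c_j(x^*)$, we also have $\nabla f(x^k)^Td^k=e_k$. Now $|\nabla L(x^k,\tilde\pi^k)^Td^k|\le t_k\|d^k\|$ yields

$$\sigma_k\rho_k=O(t_k)+o(\sigma_k)\rho_k,\qquad\text{so}\qquad\rho_k=O(t_k/\sigma_k).$$

By (18) and the first estimate in (19), $\|x^k-x^*\|=o(r_k)$. Hence $A=I_{00}$ by (8). Every subsequence has a further subsequence of the kind considered, so (c) follows.

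For large $k$, the vector $\tilde\pi^k$ satisfies (3), and $\nabla L(x^*,\tilde\pi^k)=O(t_k+\omega(r_k))=o(\sigma_k)$. Hoffman's lemma gives $\operatorname{dist}(\tilde\pi^k,\Lambda(x^*))=o(\sigma_k)$. Assertions (a) and (b) now follow from Lemma 4.2 and (5).

Finally, let $f$ be quadratic and $c$ affine. Then $\omega_1$ can be taken linear. For each polyhedral piece $\Gamma'$ of $\Gamma$, the conditions

$$x\in B,\quad\|\pi\|_\infty\le M+1,\quad\nabla L(x,\pi)=0,\quad(c(x),\pi)\in\Gamma'$$

form a linear system. If it is inconsistent, the residual of its last two conditions is bounded away from zero on the compact set given by the first two. If it is consistent, all its solutions have $x=x^*$, and Hoffman's lemma applies. So $\omega_0$ can be taken linear as well. Constant factors in $\omega$ do not affect (18). $\square$

In Example 3.1, the choice $r_k=\sigma_k^2$, $t_k=\sigma_k^4$ therefore leaves the global minimizer as the only possible limit point. The next example marks two limits of these theorems.

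**Example 4.6** Let $G(x)=x_1$ and $H(x)=x_2$, and let the parameters tend to zero with $t_k\le r_k$.

(a) *Isolatedness cannot be omitted.* For $f(x)=-x_1$, the points $x^k=(0,3r_k)$ yield KKT points by Lemma 3.2. Their limit is a nonisolated critical point with the unique multiplier $(\eta^G,\eta^H)=(1,0)$. It is not $M^+$-stationary.

(b) *Partial MPVC-LICQ cannot be omitted from Theorem 4.4(b).* Let $f(x)=(x_1-1)^2+(x_2-1)^2$ and $g(x)=x_1-x_2$. For large $k$, the points $x^k=(\alpha_1t_k,\alpha_1t_k)$ yield KKT points, with $\lambda^k\to2$ and $\eta^{H,k}\to-4$. The origin is $M^+$-stationary, with $(\lambda,\eta^G,\eta^H)=(2,0,-4)$ and $(\hat\lambda,\hat\eta^G,\hat\eta^H)=(1,1,-3)$. It is not S-stationary, since $(0,1)$ is a feasible descent direction. $\Diamond$

All results so far presuppose that the regularized problems have KKT points. For the method of [13], this can fail even for affine data.

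**Example 4.7** Let $f(x)=-x_1-x_2$, $F_1(x)=(x_1-x_2,\,x_1)$ and $F_2(x)=(1,\,x_2)$. The origin is the only feasible point, and it satisfies MPVC-CPLD. For $\alpha=(1,1)$ and $\sigma=0$, we have $X(t)=[0,t]^2$, and every admissible multiplier has $\eta^G=0$. Stationarity then forces $\eta^H=(-1,-1)$. By (9), this requires both $x=(t,t)$ and $G_1(x)>0$, which is impossible. So there is no KKT point for any $t>0$. $\Diamond$

The minimizer in this example sits at a corner where the gradient of $\varphi$ vanishes. For almost all weights, such corners do no harm, as the following lemma shows.

**Lemma 4.8** *Let $\Omega\subseteq\mathbb R^d$ be closed, and let $\psi,a_j,b_j$ $(j=1,\dots,s)$ be continuous. For almost every $\tau\in\mathbb R^s$, each local minimizer $z$ of*

$$\min\ \psi(z)\quad\text{s.t.}\quad z\in\Omega,\qquad\min\{a_j(z),\,b_j(z)-\tau_j\}\le0\quad\forall j=1,\dots,s$$

*remains a local minimizer when all constraints $j$ with $a_j(z)=b_j(z)-\tau_j=0$ are deleted.*

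**Proof.** For $S\subseteq\{1,\dots,s\}$, let $\Omega_S(\tau)$ be the subset of $\Omega$ on which the constraints $j\in S$ hold. For a closed ball $D$ with rational centre and radius, let $v(\tau)$ be the infimum of $\psi$ over $D\cap\Omega_S(\tau)$. The function $v$ is lower semicontinuous and nonincreasing in each variable. With $e_j$ the $j$-th unit vector, the set

$$E_{D,S,j}:=\{\tau\mid v(\tau-ke_j)=v(\tau)>v(\tau+e_j/k)\ \ \forall k\ge1\}$$

is Borel. If it contained both $\tau$ and $\tau+\gamma e_j$ with $\gamma>0$, then any integer $k\ge\gamma$ would give

$$v(\tau+\gamma e_j)=v(\tau+(\gamma-k)e_j)\ge v(\tau)>v(\tau+\gamma e_j),$$

a contradiction. By Fubini's theorem, $E_{D,S,j}$ is a null set. Fix $\tau$ outside the union of these countably many sets.

Let $z$ be a local minimizer on $\Omega_S(\tau)$, and let $j\in S$ satisfy $a_j(z)=b_j(z)-\tau_j=0$. Choose $D$ with $z$ in its interior and $v(\tau)=\psi(z)$. Since $a_j(z)=0$, the point $z$ stays feasible when $\tau_j$ decreases. So $v(\tau-ke_j)=v(\tau)$ for all $k$. As $\tau\notin E_{D,S,j}$, we have $v(\tau+e_j/k)=\psi(z)$ for some $k$. Near $z$, the set $\Omega_S(\tau+e_j/k)$ coincides with $\Omega_{S\setminus\{j\}}(\tau)$. Hence $z$ is a local minimizer on the latter set. Deleting the constraints one at a time proves the lemma. $\square$

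**Theorem 4.9** *Let $x^*$ be feasible for (1) and satisfy MPVC-EB, and let $U$ and $T$ be as in Lemma 3.3.*

*(a) Let $t\in(0,T]$, $r>0$ and $\sigma\ge0$. For almost all $(\alpha,\beta)\in[1,2]^{2l}$, every local minimizer $(x,y)$ of NLP$(t,r,\sigma)$ with $x\in U$ is a KKT point.*

*(b) Let $x^*$ be a strict local minimizer of (1), and let $(t_k,r_k,\sigma_k)\to0$. For almost all $(\alpha,\beta)$, the problems NLP$(t_k,r_k,\sigma_k)$ have, for large $k$, KKT points $(x^k,y^k)$ with $x^k\to x^*$.*

**Proof.** (a) Apply Lemma 4.8 to the $2l$ constraints involving $\varphi$, with

$$(a_i,b_i,\tau_i)=(G_i,\,H_i,\,\alpha_it),\qquad(a_{l+i},b_{l+i},\tau_{l+i})=(q_i-y_i,\,-y_i,\,-\beta_ir).$$

For almost all weights, $(x,y)$ remains a local minimizer after deleting every $\varphi$-constraint whose two arguments vanish.

If $\sigma>0$, minimality gives $y_i=\min\{q_i(x),\beta_ir\}$. Moreover $q_i(x)\ne\beta_ir$, since otherwise $y_i$ would be unconstrained after the deletion. This is condition (b) of Lemma 3.2.

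Define $I$ as in (11). Let $y$ vary with $x$ so that each $y_i-\min\{q_i,\beta_ir\}$ stays fixed. It follows that $x$ is a local minimizer of $\tilde f:=f+\sigma\sum_{i\in A(x)}q_i$ subject to the remaining constraints of $X(t)$. Near $x$, these constraints describe the set

$$\{x'\in C_I\mid H_i(x')\le\alpha_it\ \text{ for all }i\text{ with }G_i(x)>0\}.$$

The Fritz John conditions [19, Theorems 6.12 and 6.14] give $\lambda_0\ge0$ and $\delta\ge0$, not both zero, such that

$$-\lambda_0\nabla\tilde f(x)-\sum_i\delta_i\nabla H_i(x)\in N_{C_I}(x).$$

Here $\delta_i=0$ unless $G_i(x)>0$ and $H_i(x)=\alpha_it$. By Lemma 2.1, there is an admissible $\pi$ with

$$\nabla c(x)\pi=-\lambda_0\nabla\tilde f(x),\qquad\max\{-\eta_i^H,0\}=\delta_i\quad\forall i.$$

If $\lambda_0=0$, then Lemma 3.3(a) gives $\delta=0$, a contradiction. Hence $\pi/\lambda_0$ satisfies condition (a) of Lemma 3.2 with $\varepsilon=0$.

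(b) Almost all weights satisfy (a) simultaneously for all $k$ with $t_k\le T$. Let $B\subseteq U$ be a closed ball around $x^*$ in which $x^*$ is the unique minimizer of (1). Let $x^k$ minimize $f+\sigma_k\sum_i\min\{q_i,\beta_ir_k\}$ over $B\cap X(t_k)$. Then

$$f(x^k)\le f(x^*)+2l\sigma_kr_k,$$

and all accumulation points of $\{x^k\}$ are feasible for (1). Therefore $x^k\to x^*$. With $y_i^k:=\min\{q_i(x^k),\beta_ir_k\}$, the point $(x^k,y^k)$ is a local minimizer of NLP$(t_k,r_k,\sigma_k)$ for large $k$, and (a) applies. $\square$

As a consequence, $M^+$-stationarity is necessary for optimality under the same weak assumption that is used for M-stationarity in [12]. Let $X^{\rm lin}$ be the feasible set obtained from (1) by replacing $c$ with its affine approximation at $x^*$. Recall that *MPVC-GCQ* holds if the tangent cones at $x^*$ to $X^{\rm lin}$ and to the feasible set of (1) have the same polar.

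**Corollary 4.10** *Every local minimizer $x^*$ of (1) satisfying MPVC-GCQ is $M^+$-stationary.*

**Proof.** The set $X^{\rm lin}$ is a finite union of polyhedra, so $X^{\rm lin}-x^*$ coincides near $0$ with its tangent cone. By MPVC-GCQ, $\nabla f(x^*)^Td\ge0$ on that cone. Hence $x^*$ is a strict local minimizer of

$$\nabla f(x^*)^T(x-x^*)+\|x-x^*\|^2$$

over $X^{\rm lin}$. This auxiliary MPVC has affine constraint functions and finitely many critical points. By Theorems 4.9(b), 4.1 and 4.5, $x^*$ is $M^+$-stationary for it. Both problems have the same index sets and the same set $\Lambda(x^*)$. $\square$

## 5 Final Remarks

For tame data, separated parameters, and almost all weights, our results give the following chain at an isolated critical point satisfying MPVC-EB:

$$\text{strict local minimizer}\ \Longrightarrow\ \text{limit of KKT points}\ \Longrightarrow\ M^+\text{-stationary}.$$

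Under partial MPVC-LICQ, the last property is S-stationarity. For the method of [13], Examples 4.7 and 3.1 show that both implications fail, already for affine constraint functions and linear or quadratic objectives.

Three limitations remain. At nonisolated critical points we guarantee only M-stationarity, and Example 4.6(a) shows that $M^+$-stationarity can fail there. Without partial MPVC-LICQ, an $M^+$-stationary limit may still have a feasible descent direction. Finally, we allow errors in the gradient equation of the subproblems, but not in feasibility or complementarity. Errors of the latter kind are known to weaken the convergence properties of relaxations built on $\varphi$ [16, 14], and we make no claim about them. The method has not been tested numerically.
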